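# How Much Can Frequency-based Planning Amplify the Mistakes in Its Training Paths?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2024) showed that if the logits of a path planner depend only on the current node and the target, then the auto-regressive loss is minimized by the empirical next-node frequencies. We determine how bad the resulting plans can be on the worst prompt covered by the data. Suppose that $M$ training paths share a target and that each costs at most one unit more than an optimal path. On acyclic task graphs, the largest possible expected excess cost of a sampled plan is exactly $2M\binom{2M}{M}4^{-M}\sim 2\sqrt{M/\pi}$. This is a special case of an exact formula for arbitrary excess costs and any number of paths through the source. If the paths have at most $H$ edges, with $H\ge 8$ and $2\le M\le 2^H$, the worst case is $\Theta(H\log M)$ on general graphs and $\Theta(H\log(1+\sqrt M/H))$ on acyclic graphs. Finally, consider decoding rules that choose among the observed successors using only their counts. Every fixed rule other than exact sampling, including greedy decoding and every temperature other than one, has excess cost $\Omega(M)$ on some acyclic dataset whose paths have $O(\log M)$ edges.

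## 1 Introduction

A language agent that chains tools together is choosing a path in a task graph. Wu et al. [1] used this view to study fine-tuning on example plans. They assumed that the logits depend only on the current node and the target, and proved that the optimal next-token predictor reproduces the transition frequencies in the data. They argued that frequencies are a poor substitute for the values computed by dynamic programming (DP).

Their example of failure is a prompt that the data do not cover, where the loss leaves the prediction arbitrary. On covered prompts, the cost of following frequencies is left open. It is zero when all training paths are optimal. Real training paths contain mistakes, however, and a planner without memory can switch between them wherever they meet. It may therefore collect the mistakes of many paths in one plan.

The standard tool for this situation is the preservation of occupancy measures [4, 5]. It says that the planner matches the cost of its data on average over the training prompts. For a single prompt on an acyclic graph, it allows the planner to make the mistakes of all $M$ paths. We show that the true worst case has order $\sqrt M$, and we compute it exactly. All results use the assumption on the logits made in [1]. Our contributions are as follows.

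1. **An Exact Worst Case:** For acyclic task graphs, we find the largest possible expected excess cost in terms of the excess costs of the training paths and the number of paths through the source. An explicit dataset attains it on a training prompt.

2. **Tight Bounds for Short Paths:** For training paths with at most $H$ edges, we determine the worst case up to constant factors, with and without cycles, when $H\ge8$ and $2\le M\le2^H$. The bounds do not depend on the size of the graph.

3. **A Limit on Decoding:** Among rules that choose an observed successor from its counts alone, exact sampling is the only one whose worst case is sublinear in $M$.

## 2 Preliminaries

This section defines the quality of a plan and recalls the planner of [1]. Logarithms are to base 2 unless written $\ln$.

### 2.1 Path Planning and Regret

A task graph is a finite directed graph with edge costs $c(u,v)\ge0$. Fix a target $t$, and let $d(v)$ be the least cost of a path from $v$ to $t$. The *regret* of a walk from $s$ to $t$ is its cost minus $d(s)$.

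The training paths with target $t$ are simple paths $P_1,\dots,P_M$, each with at least one edge. Their sources may differ, and repetitions are allowed. We number them so that their regrets satisfy $r_1\ge\dots\ge r_M\ge0$. A node $s\ne t$ is *covered* if it lies on a training path. The pair $(s,t)$ is a *training prompt* if a training path starts at $s$.

### 2.2 The Frequency-based Planner

Each path is presented as the sequence $s\ t\ s\ v_1\ v_2\cdots t$, and cross-entropy is applied to $v_1\ v_2\cdots t$. Let $N_{t,v,u}$ count the training paths with target $t$ that move from $v$ to $u$. Theorem 2 of [1] states that, if the logits are determined by $t$ and the current node $v$, then the optimal prediction at every covered $v$ is

$$
\pi(u\mid v,t)=\frac{N_{t,v,u}}{\sum_{u'}N_{t,v,u'}}. \tag{1}
$$

Paths with other targets play no role in (1).

The *frequency-based planner* samples from (1) until it reaches $t$. Equivalently, at each node it picks a uniformly random training path through that node and follows it for one edge. Every covered node has a route to $t$ of positive probability, so the planner terminates in finite expected time. We write $R(s)$ for its expected regret from $s$.

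## 3 Amplification of Mistakes: Theoretical Insights

### 3.1 Acyclic Task Graphs

**How many mistakes can one plan inherit?** Three paths already show the effect.

**Example 1.** Let $\Rightarrow$ denote an edge of cost one and $\to$ an edge of cost zero. Suppose every node also has a free route to $t$ that the data do not use. Train on

$$
s\Rightarrow a\to b\to t,\qquad a\Rightarrow e\to t,\qquad b\to e\Rightarrow f\to t .
$$

Each path has regret one. From $s$, the planner takes the three costly edges with probabilities $1$, $1/2$ and $3/8$. Hence $R(s)=15/8$.

Our first theorem shows that this example is extremal and identifies the general pattern. Let $W_n$ be a sum of $n$ independent uniform signs, and define

$$
\alpha_{m,k}=\begin{cases}1,&k\le m,\\ \Pr\big(|W_{2k-m-1}|<m\big),&k>m.\end{cases}
$$

**Theorem 1.** (Exact worst-case regret) *Assume the task graph is acyclic and $s\ne t$ lies on exactly $m\ge1$ training paths. Then*

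$$
R(s)\le\frac1m\sum_{k=1}^M\alpha_{m,k}\,r_k. \tag{2}
$$

*For all $M\ge m\ge1$ and all $r_1\ge\dots\ge r_M\ge0$, equality holds for some acyclic instance in which $(s,t)$ is a training prompt.*

The proof is in Appendix B.2. It converts the evaluation of the planner into a game with $M$ cups. Each cup may receive one unit of water once, and any group of cups may be leveled at any time. A potential defined by a random walk bounds the water in every set of cups.

**Corollary 1.** (Square-root amplification) *Assume the task graph is acyclic, all training regrets are at most one, and at most $K\ge1$ of them are nonzero. Then every covered $s$ satisfies*

$$
R(s)\le\gamma_K:=2K\binom{2K}{K}4^{-K}\le2\sqrt{K/\pi}.
$$

*The value $\gamma_K\sim2\sqrt{K/\pi}$ is attained on a training prompt with $K$ training paths, even when all edges have unit cost.*

For instance, 100 training paths, each one step longer than a shortest path, can produce a planner that wastes about 11.27 steps in expectation. No acyclic instance with these regrets is worse, however many optimal paths are added. Appendix B.3 proves the corollary. It also shows that the value $\gamma_K$ is still attained if the logits may use the last $w$ nodes, for any fixed $w$.

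### 3.2 Short Training Paths and Cycles

**Does it help if the training paths are short?** The extremal paths for Theorem 1 have about $M$ edges, whereas planning datasets usually contain many short paths. Task graphs may also have cycles.

Let $A(M,H)$ be the supremum of $R(s)$ over all covered nodes of all instances with at most $M$ training paths, each having at most $H$ edges and regret at most one. Let $A_{\rm acyc}(M,H)$ be the same supremum over acyclic instances.

**Theorem 2.** (Tight dependence on path length) *For $H\ge8$ and $2\le M\le2^H$,*

$$
A(M,H)=\Theta(H\log M),\qquad A_{\rm acyc}(M,H)=\Theta\!\left(H\log\Big(1+\frac{\sqrt M}{H}\Big)\right),
$$

*with absolute constants. The upper bounds hold for all $H\ge1$ and $M\ge2$. Explicitly, in any such instance, a node $s$ lying on $m\ge1$ paths satisfies*

$$
R(s)\le4H\big(1+\log(M/m)\big). \tag{3}
$$

The proof is in Appendix B.4. On acyclic graphs, the square-root law holds until $M$ is about $H^2$, and growth is logarithmic afterwards. With cycles, two training paths already suffice for regret $\Omega(H)$. The acyclic lower bound holds on a training prompt. The cyclic one holds at a covered node.

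## 4 Changing the Decoder and Using the Graph

### 4.1 Motivations

Language models are often decoded greedily, at a reduced temperature, or with truncation. These methods suppress rare moves, so one might expect them to suppress the mistakes of individual training paths. We show that each of them makes the worst case much worse.

### 4.2 Count-based Decoding

A *count-based rule* $\varphi$ assigns to every vector $\nu=(\nu_1,\dots,\nu_\ell)$ of positive integers a probability vector $\varphi(\nu)$ of the same length. We require that permuting $\nu$ permutes $\varphi(\nu)$ in the same way, so ties are broken at random. At a node $v$, the planner applies $\varphi$ to the nonzero counts $N_{t,v,u}$ and samples a successor.

*Exact sampling* is the rule $\varphi(\nu)=\nu/\sum_i\nu_i$. Other examples are greedy decoding, temperature scaling, top-$k$ and top-$p$ sampling, and the uniform choice of an observed successor.

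**Theorem 3.** (Only exact sampling is sublinear) *Let $\varphi$ be a count-based rule that differs from exact sampling on at least one vector. There are constants $\kappa_\varphi,C_\varphi>0$ with the following property. For every sufficiently large $M$, some acyclic instance has at most $M$ training paths, each with regret at most one and at most $C_\varphi\log M$ edges, and a training prompt on which $\varphi$ has expected regret at least $\kappa_\varphi M$.*

The proof is in Appendix B.5. On the same instance, exact sampling has regret $O_\varphi(\log^2M)$ by (3). The proof also shows that a temperature depending on $M$ must be $1\pm O(M^{-1/2})$ if it is to retain an $O(\sqrt M)$ guarantee.

### 4.3 Planning on the Graph

Suppose instead that we run a shortest-path algorithm on the edges observed in training, using their costs. This subgraph contains the suffix of every training path through $s$. The resulting regret is therefore at most $\min\{r_k:s\in P_k\}$.

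For acyclic graphs and training regrets at most one, we obtain the following comparison.

| Planner | Worst expected regret on a covered prompt |
|---|---|
| DP on the observed edges | at most $1$ |
| Exact sampling from (1) | exactly $\gamma_M\sim2\sqrt{M/\pi}$ |
| Any other fixed count-based rule | $\Omega(M)$ |

## 5 Conclusions

We have quantified the gap between frequencies and values identified by Wu et al. [1]. On acyclic graphs, frequency-based planning amplifies mistakes by a factor of at most $\gamma_M$, and this factor is attained. Short training paths reduce it. Every other fixed count-based rule raises it to order at least $M$, while DP on the observed graph removes it.

**Limitations:** The lower bounds concern constructed datasets and individual prompts. Under exact sampling, the average over training prompts shows no amplification. We also assume exact minimization of the loss and logits that ignore the source. A predictor that fits each source separately matches the mean regret of that source's own training paths. Finally, we do not determine the order of the worst case in Theorem 2 when $M>2^H$.

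## Appendix A Related Works and Discussions

### A.1 Auto-regressive Path Planning

Wang et al. [2] showed that auto-regressive training can miss reachability relations that require concatenating paths. Formula (1) is from [1]. It also appears in [3], which gives experimental support for the assumption on the logits and analyzes policy gradient and Q-learning. These works characterize the learned predictor and the validity of its paths. Our results concern the cost of its paths on prompts where validity is assured.

Zhang et al. [8] showed that a low temperature can let a model outperform its demonstrators. Theorem 3 is consistent with this, since it concerns the worst dataset.

### A.2 Memoryless Imitation

Replacing a history-dependent policy by its conditional action frequencies preserves expected visit counts [4, 5]. In our setting, a planner started at the source of a uniformly random training path has expected regret $\frac1M\sum_kr_k$. On an acyclic graph it visits $s$ with probability $m/M$, which gives $R(s)\le\frac1m\sum_kr_k$. This is the best earlier bound in these parameters that we know of. Theorem 1 replaces its coefficients by the optimal ones.

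Lazzati et al. [6] observed that cloning a mixture of left-moving and right-moving demonstrations produces a random walk. Our constructions for Theorems 2 and 3 also use opposite streams of paths. Classical compounding-error bounds [7] compare a learner with an expert in terms of per-step prediction error. Here the loss is minimized exactly within the model class, and the parameter is the regret of the demonstrations.

### A.3 Repeated Averaging

Moving water by leveling containers is studied in [9, 10, 11]. Fritz and Rivera [11] determine optimal strategies for transferring water from one group of tanks to another. In those problems all water is present at the start. In ours it is added during the process at adversarially chosen times, which allows the level to grow without bound.

Two ingredients of our proof have direct precedents. Gollin et al. [10] maintain an inequality for every subset of containers, using the same identity as the third case of our Lemma 2. Our extremal dataset is a triangular version of the heat-exchange scheme analyzed in [12]. To our knowledge, the potential in Lemma 2 and the resulting exact bound are new.

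## Appendix B Supplementary Materials for Theoretical Results

### B.1 Two Reductions

**Regret as cost.** On nodes that can reach $t$, replace $c(u,v)$ by the reduced cost $c(u,v)+d(v)-d(u)\ge0$, as in [13]. The reduced cost of any walk to $t$ equals its original regret.

Conversely, given any nonnegative costs, add a new node with a free edge to $t$ and free edges from all nodes other than $t$. Then $d\equiv0$, so regret equals cost. This preserves acyclicity and does not affect the planner.

We may therefore work with arbitrary nonnegative costs in both upper and lower bounds. From now on, $r_k$ is the cost of $P_k$ and $R(v)$ is the expected cost from $v$, with $R(t)=0$.

**Removing cycles.** We use a time-expanded graph [14].

**Lemma 1.** *Consider $M$ training paths, each with at most $H$ edges and cost at most one. Let $s$ be covered and let $T\ge1$ be an integer. There is an acyclic instance with at most $M(T+H)$ paths, obeying the same length and cost bounds, and a training prompt with the following property. Under any count-based rule, the expected cost on that prompt is at least the expected cost of the first $T$ steps from $s$ in the original instance.*

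*Proof.* For each path $(v_0,\dots,v_\ell=t)$ and each integer $\sigma$ with $-H<\sigma<T$, create the path

$$
(v_0,\sigma),\ (v_1,\sigma+1),\ \dots,\ (v_{\ell-1},\sigma+\ell-1),\ t,
$$

with inherited costs. The union of these paths is acyclic.

Let $0\le\tau<T$. Each original path through $v\ne t$ has exactly one copy through $(v,\tau)$, so the successor counts at $(v,\tau)$ equal those at $v$. The planner started at $(s,0)$ thus reproduces the original planner for $T$ steps. Later costs are nonnegative.

Finally, shorten every path through $(s,0)$ so that it starts there. This changes the counts only at negative times. $\square$

### B.2 Proof of Theorem 1

**Step 1 - A Random Walk Potential:** For $i\ge0$, let $Z_i$ be the number of down-steps that a simple symmetric random walk started at $i$ takes until it first hits zero. Thus $Z_0=0$ and $Z_i\ge i$. Define

$$
F(i,j)=\mathbb E\min(Z_i,\,i+j),\qquad i,j\ge0.
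$$

Then $F(0,j)=0$ and $F(i,0)=i$, and

$$
0\le F(i,j+1)-F(i,j)\le1. \tag{4}
$$

Conditioning on the first step gives, for $i,j\ge1$,

$$
F(i,j)=\tfrac12\big(1+F(i-1,j)\big)+\tfrac12F(i+1,j-1). \tag{5}
$$

We also have

$$
\Pr(Z_m\ge k)=\alpha_{m,k}. \tag{6}
$$

This is immediate for $k\le m$. For $k>m$, put $n=2k-m-1$. The hitting time is $2Z_m-m$, so $Z_m\ge k$ means that the walk has not hit zero by time $n$. By the reflection principle, the complementary event has probability $\Pr(W_n\le-m)+\Pr(W_n<-m)$. Parity excludes $W_n=\pm m$, so this equals $\Pr(|W_n|\ge m)$, proving (6).

**Step 2 - The Cup Game:** There are $M$ cups with levels $z_1,\dots,z_M$, initially zero. A *pour* adds one to the level of a cup that has not received a pour before. A *leveling* replaces the levels of a set of cups by their mean. Write $z(S)=\sum_{k\in S}z_k$.

**Lemma 2.** *After any sequence of moves containing at most $K$ pours, every set $S$ of $m$ cups satisfies $z(S)\le\mathbb E\min(Z_m,K)$.*

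*Proof.* Let $D$ be the set of cups that have received a pour. We show that, at all times and for every set $S$,

$$
z(S)\le F(i,j)-b,\qquad\text{where } i=|S|,\quad j=|D\setminus S|,\quad b=|S\setminus D|. \tag{7}
$$

Initially both sides are zero. A pour inside $S$ raises both sides by one. A pour outside $S$ only increases $j$, which preserves (7) by (4).

Next consider leveling two cups, and denote the new levels by $z'$. The sum over $S$ changes only if one cup $u$ lies in $S$ and the other cup $w$ does not. Put $S'=S-u+w$. Then

$$
z'(S)=\tfrac12\big(z(S)+z(S')\big)=\tfrac12\big(z(S-u)+z(S+w)\big).
$$

There are three cases.

- *Both or neither of $u,w$ lie in $D$.* Then $S'$ has the same parameters as $S$, and the first expression gives (7).
- *Only $u$ lies in $D$.* Then $z(S')\le F(i,j+1)-(b+1)\le F(i,j)-b$ by (4). The first expression again gives (7).
- *Only $w$ lies in $D$.* Then $i,j\ge1$. The second expression and (5) give
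$$
z'(S)\le\tfrac12\big(F(i-1,j)-(b-1)\big)+\tfrac12\big(F(i+1,j-1)-b\big)=F(i,j)-b.
$$

Leveling a set of $q$ cups is a limit of pairwise levelings. Indeed, leveling its highest and lowest cups multiplies the sum of squared deviations from the mean by at most $1-1/(2q)$. The inequalities (7) survive the limit.

Finally, for $|S|=m$ we have $m+j-b=|D|\le K$. Hence

$$
z(S)\le\mathbb E\min(Z_m-b,\ m+j-b)\le\mathbb E\min(Z_m,K).\qquad\square
$$

**Step 3 - From Paths to Cups:** View the planner as picking a random training path at each node. For $v\in P_k\setminus\{t\}$, let $p_k(v)$ be the probability that the planner started at $s$ visits $v$ and picks $P_k$ there. Let $v_k$ maximize $p_k(v)$, and put $p_k=p_k(v_k)$. No node is visited twice and costs are nonnegative, so

$$
R(s)\le\sum_kp_kr_k. \tag{8}
$$

Fix $K\le M$. Award one point whenever the planner picks $P_k$ at $v_k$ for some $k\le K$. Let $g(v)$ be the expected number of points from $v$, and let $v^{+k}$ be the successor of $v$ on $P_k$. Then $g(t)=0$, and $g(v)$ is the mean of

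$$
g(v^{+k})+\mathbf 1[k\le K,\ v=v_k]
$$

over the paths $P_k$ through $v$. Also $g(s)=\sum_{k\le K}p_k$.

Assign a cup to each path, and process the covered nodes in reverse topological order. At $v$, first pour into each cup $k\le K$ with $v_k=v$. Then level the cups of all paths through $v$.

By induction, just before $v$ is processed, the cup of each path $P_k$ through $v$ has level $g(v^{+k})$. Just afterwards it has level $g(v)$. After processing $s$, there are therefore $m$ cups at level $g(s)$. Lemma 2 and (6) give

$$
\sum_{k\le K}p_k\le\frac1m\,\mathbb E\min(Z_m,K)=\frac1m\sum_{k\le K}\alpha_{m,k}.
$$

Multiply by $r_K-r_{K+1}\ge0$, where $r_{M+1}=0$, and sum over $K$. Together with (8), this proves (2).

**Step 4 - The Extremal Dataset:** Take nodes $s,t,y_1,\dots,y_M$, and a node $x_{j,k}$ whenever $1\le j<k\le M$ and $k>m$. Define

$$
\begin{aligned}
P_k&=(s,\ y_k,\ x_{k,m+1},\dots,x_{k,M},\ t), &&k\le m,\\
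P_k&=(x_{1,k},\dots,x_{k-1,k},\ y_k,\ x_{k,k+1},\dots,x_{k,M},\ t), &&k>m.
\end{aligned}
$$

The edge entering $y_k$ costs $r_k$, and all other edges are free. Give $s$ rank $0$, $y_k$ rank $2k$, $x_{j,k}$ rank $j+k$, and $t$ rank $2M+1$. Ranks increase along edges, so the graph is acyclic. The node $x_{j,k}$ lies on exactly $P_j$ and $P_k$.

For $k>m$ and $1\le j<k$, let $p(j,k)$ be half the probability of visiting $x_{j,k}$. For $k>m$, let $p(k,k)$ be the probability of visiting $y_k$, and set $p(0,k)=0$. For $1\le j\le m$, set $p(j,m)=1/m$, which is the probability of visiting $y_j$. Summing over incoming edges gives, for $k>m$ and $1\le j<k$,

$$
p(j,k)=\tfrac12\big(p(j-1,k)+p(j,k-1)\big),\qquad p(k,k)=p(k-1,k). \tag{9}
$$

Let $B_n$ have the binomial distribution with parameters $n$ and $1/2$. For $j+k>m$, put

$$
Q(j,k)=\Pr\big(j-m\le B_{j+k-m-1}\le j-1\big).
$$

Then $Q(0,k)=0$ for $k>m$, and $Q(j,m)=1$ for $1\le j\le m$. Pascal's rule gives

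$$
Q(j,k)=\tfrac12\big(Q(j-1,k)+Q(j,k-1)\big)\qquad\text{when } j+k\ge m+2.
$$

Replacing $B_n$ by $n-B_n$ shows that $Q$ is symmetric. Hence $Q(k,k)=Q(k-1,k)$ for $k>m$.

Thus $Q/m$ satisfies (9) with the same boundary values, and $p=Q/m$ by induction on $j+k$. Writing $W_n=2B_n-n$ gives $Q(k,k)=\alpha_{m,k}$ for $k>m$. Every $y_k$ is therefore visited with probability $\alpha_{m,k}/m$, and equality holds in (2). $\square$

### B.3 Proof of Corollary 1

The variable $Z_m$ is a sum of $m$ copies of $Z_1$, and $x\mapsto\min(x,K)$ is subadditive on $[0,\infty)$. Theorem 1 and (6) give

$$
R(s)\le\frac1m\mathbb E\min(Z_m,K)\le\mathbb E\min(Z_1,K)=\sum_{k=0}^{K-1}\binom{2k}{k}4^{-k}=\gamma_K.
$$

The last identity follows by induction on $K$. The estimates for $\gamma_K$ are the standard ones for central binomial coefficients. Step 4 gives equality when $m=1$, $M=K$ and all $r_k=1$.

**Unit costs.** Add the free routes of B.1 to that instance, and let $\eta$ be an integer topological numbering. Replace each edge $(u,v)$ by a chain of $\eta(v)-\eta(u)+c(u,v)$ unit-cost edges. All paths from an original node $v$ to $t$ gain the same cost $\eta(t)-\eta(v)$. Regrets are unchanged, and the new moves are forced. $\square$

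**Longer windows.** Suppose the logits may depend on $t$ and the last $w$ nodes. Replace each node other than $t$ in Step 4 by a free chain of $w$ nodes. A choice arises only at the end of a chain. There the window is the chain itself, so the counts equal those at the original node. Every other window reached from the training prompt occurs in the data and has a single successor. The expected regret is therefore unchanged.

### B.4 Proof of Theorem 2

**Step 1 - The General Upper Bound:** For $\lambda\ge0$, let $K(\lambda)$ count the training paths containing a node with $R>\lambda$. At each covered node,

$$
\sum_{k:\,v\in P_k}\big(R(v)-R(v^{+k})\big)=\sum_{k:\,v\in P_k}c(v,v^{+k}).
$$

Sum this over the nodes with $R(v)>\lambda$. Each path costs at most one, so

$$
\sum_ku_k(\lambda)\le K(\lambda),\qquad\text{where } u_k(\lambda)=\sum_{v\in P_k:\,R(v)>\lambda}\big(R(v)-R(v^{+k})\big). \tag{10}
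$$

Along $P_k$, each maximal run of nodes with $R>\lambda$ contributes its first value minus the value just after the run. This is positive, so $u_k(\lambda)\ge0$.

Fix $a\ge0$ and a path $P_k$ counted by $K(a+4H)$. For $\lambda\in[a,a+4H]$, let $v(\lambda)$ be its last node with $R>\lambda$. The last run gives

$$
u_k(\lambda)\ge\lambda-R\big(v(\lambda)^{+k}\big).
$$

The position of $v(\lambda)$ is monotone in $\lambda$. Hence $[a,a+4H]$ splits into at most $H$ intervals $I$ on which $v(\lambda)$ is constant. On each of them, $R(v(\lambda)^{+k})\le\inf I$. By Cauchy–Schwarz,

$$
\int_a^{a+4H}u_k(\lambda)\,d\lambda\ge\sum_I\frac{|I|^2}{2}\ge\frac{(4H)^2}{2H}=8H.
$$

Integrating (10) now gives $8H\,K(a+4H)\le4H\,K(a)$. Thus

$$
K(4Hj)\le M2^{-j}\qquad(j=0,1,2,\dots). \tag{11}
$$

For $j=\lfloor\log(M/m)\rfloor+1$, the right side is less than $m$. This proves (3).

Applying (3) with every edge cost equal to $1/H$ also shows that, from any covered node,

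$$
\mathbb E[\text{number of steps}]\le4H^2(1+\log M). \tag{12}
$$

**Step 2 - The Acyclic Upper Bound:** Write $\Lambda=H\log(1+\sqrt M/H)$. If $M\le H^2$, then $\sqrt M\le\Lambda$ and Corollary 1 suffices.

Otherwise put $\lambda=4H\lceil\log(M/H^2)\rceil$, so that $K(\lambda)\le H^2$ by (11). Split the plan at its first node with $R\le\lambda$. The expected cost after that node is at most $\lambda$.

Every earlier edge leaves a node with $R>\lambda$. Keep the costs of edges leaving such nodes, and set all other costs to zero. At most $H^2$ training paths now have positive cost. Corollary 1 bounds the expected cost of the first part by $2H/\sqrt\pi$. Hence $R(s)\le\lambda+2H/\sqrt\pi=O(\Lambda)$.

**Step 3 - A Ladder:** Fix integers $1\le J\le h$. Take nodes $a_0,\dots,a_J$ and $b_0,\dots,b_J$, and add the following edges.

- For $0\le j\le k<J$, join $a_k$ to $a_{k+1}$ by a *class-$j$ chain* of $\lceil h/2^{k-j}\rceil$ free two-way edges, with fresh interior nodes. Do the same for $b_k$ and $b_{k+1}$. Chains of length one may coincide.
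- For $j<J$, join $a_j$ and $b_j$ by a two-way *rung* of cost one.
- Add free edges from $a_J$ and $b_J$ to $t$.

For each $j<J$, consider the path that runs from $a_J$ to $a_j$ along class-$j$ chains, crosses to $b_j$, runs to $b_J$ along class-$j$ chains, and ends at $t$. Include $4^j$ copies of it, and $4^j$ copies of its mirror image with $a$ and $b$ exchanged.

There are $2(4^J-1)/3$ paths. Each is simple, costs one, and has at most $4h+2J+2\le8h$ edges.

Define $\psi(a_k)=\psi(b_k)=h(J-k)/2$ and $\psi(t)=0$, and interpolate linearly along the chains. We claim that at every node $v\ne t$,

$$
\mathbb E\big[c(v,u)+\psi(u)-\psi(v)\big]\ge0,\qquad u\sim\pi(\cdot\mid v,t). \tag{13}
$$

At an interior node of a chain, equally many paths leave in the two directions, so equality holds. At $a_J$ and $b_J$, we have $\psi(v)=0$ and the claim is clear.

At $a_k$ with $k<J$, sum the bracket over the outgoing training paths. The $4^k$ paths taking the rung contribute $4^k$. Paths heading toward $a_{k-1}$ contribute positively. For each $j\le k$, there are $4^j$ paths heading toward $a_{k+1}$, each contributing at least $-2^{k-j-1}$. Since

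$$
\sum_{j\le k}4^j2^{k-j-1}<4^k,
$$

the total is nonnegative. The node $b_k$ is symmetric, so (13) holds.

The planner terminates almost surely and $\psi$ is bounded. Summing (13) along the plan gives

$$
R(a_0)\ge\psi(a_0)=hJ/2.
$$

**Step 4 - The General Lower Bound:** Take $h=\lfloor H/8\rfloor$ and $J=\min\{h,\lceil(\log M)/8\rceil\}$. If $J=1$, the ladder has two paths. If $J\ge2$, it has at most $4^J\le\sqrt M$ paths. Moreover, $h\ge H/16$, and $M\le2^H$ gives $J\ge(\log M)/16$. Thus $A(M,H)\ge H\log M/512$.

**Step 5 - The Acyclic Lower Bound:** In a ladder with $J\le h$, let $s$ maximize $R$. By (12), the expected number of steps is at most $768h^2J$. Put $T=1536h^2J$.

By Markov's inequality, the planner is still running after $T$ steps with probability at most $1/2$. Since $s$ maximizes $R$, the expected cost after step $T$ is at most $R(s)/2$. The first $T$ steps therefore cost at least $hJ/4$ in expectation. As $4^J(T+8h)\le2^{11}h^28^J$, Lemma 1 gives

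$$
A_{\rm acyc}\big(2^{11}h^28^J,\ 8h\big)\ge hJ/4. \tag{14}
$$

It remains to choose the parameters. Note that $\Lambda\le2\sqrt M$. If $M<2^{14}$, a single path of cost one already gives $\Omega(\Lambda)$. Otherwise take

$$
h=\min\big\{\lfloor H/8\rfloor,\ \lfloor\sqrt M/128\rfloor\big\},\qquad x=\frac{M}{2^{11}h^2}\ge8,\qquad J=\min\{h,\lfloor\log_8x\rfloor\}.
$$

Then (14) gives $A_{\rm acyc}(M,H)\ge hJ/4$.

If $h=\lfloor\sqrt M/128\rfloor$, this is $\Omega(\sqrt M)=\Omega(\Lambda)$. Otherwise $h=\Theta(H)$ and $x\ge\max\{8,\ M/(32H^2)\}$. Both $\lfloor\log_8x\rfloor$ and $h$ are then $\Omega(\log(1+\sqrt M/H))$, the latter because $M\le2^H$. Again $hJ=\Omega(\Lambda)$. $\square$

### B.5 Proof of Theorem 3

Choose $\nu=(\nu_1,\dots,\nu_\ell)$ with $\varphi(\nu)\ne\nu/q$, where $q=\sum_i\nu_i$. By symmetry, $\varphi$ is uniform on every vector of ones.

**Step 1 - A Biased Switch:** A *switch* has $2q$ lanes, each carrying one training path. A lane visits five nodes in order:

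1. an entry node, shared by all lanes;
2. a private node;
3. one of two sorting nodes, each shared by $q$ lanes;
4. a group node, where the lanes of each sorting node are divided into groups of sizes $\nu_1,\dots,\nu_\ell$, with one node per group;
5. a private exit node.

The count vector at a sorting node is $\nu$. At every other node it is a vector of ones. A planner at the entry therefore leaves by a given lane of group $i$ with probability $\varphi(\nu)_i/(2\nu_i)$.

These $2q$ probabilities are not all equal. Call the $q$ most likely lanes *favored*. Their total probability is $(1+\delta)/2$ for some $\delta\in(0,1]$.

**Step 2 - A Trap:** Place switches at positions $-L,\dots,L$, where $L\ge1$. Let $q$ training paths cross all the switches from left to right and then go to $t$. Let $q$ others cross them from right to left and then go to $t$. Each exit node leads directly to the next entry node on its path, or to $t$.

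At each nonzero position, give the favored lanes to the paths heading toward zero. At position zero, assign lanes arbitrarily. Edges leaving the entry node at zero cost one, and all other edges are free. Each of the $2q$ paths is simple, costs one, and has $5(2L+1)$ edges.

Start the planner at the entry node at zero. Let $Y_i$ be the absolute value of its position after $5i$ steps. This chain moves from $0$ to $1$. From a positive value it decreases with probability $(1+\delta)/2$ and increases otherwise. Reaching $L+1$ means reaching $t$. For the analysis, continue the chain on all nonnegative integers with the same probabilities.

Let $V$ count the indices $0\le i<n$ with $Y_i=0$. Summing expected increments gives

$$
0\le\mathbb EY_n=\mathbb EV-\delta(n-\mathbb EV),\qquad\text{so}\qquad\mathbb EV\ge\delta n/2.
$$

By the gambler's ruin formula, each excursion from zero reaches $L+1$ with probability at most

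$$
\Big(\frac{1-\delta}{1+\delta}\Big)^L\le e^{-2\delta L}.
$$

At most $n$ excursions start in the first $n$ moves, and $V\le n$. The expected cost of the planner's first $5n$ steps is therefore at least

$$
\delta n/2-n^2e^{-2\delta L}.
$$

**Step 3 - Removing the Cycles:** Take $L=\lceil(\ln M)/\delta\rceil$ and $n=\lfloor M/(20q)\rfloor$. Assume $M\ge20q(2L+1)$, which holds for all large $M$. Lemma 1 with $T=5n$ gives an acyclic instance with at most

$$
10q(n+2L+1)\le M
$$

paths. Each has cost at most one and at most $5(2L+1)=O_\varphi(\log M)$ edges. On one of its training prompts, the expected regret is at least

$$
\frac\delta2\Big\lfloor\frac{M}{20q}\Big\rfloor-1. \tag{15}
$$

This proves the theorem. $\square$

**Temperatures near one.** For inverse temperature $\beta\ge0$, the rule is $\varphi(\nu)_i\propto\nu_i^\beta$. Taking $\nu=(2,1)$ gives $q=3$ and

$$
\delta=\frac{|2^{\beta-1}-1|}{2^\beta+1}=\Theta\big(\min\{|\beta-1|,1\}\big).
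$$

If $|\beta-1|\sqrt M\to\infty$ along a sequence of values of $M$, then the condition $M\ge60(2L+1)$ eventually holds, and (15) is $\omega(\sqrt M)$ along that sequence. An $O(\sqrt M)$ guarantee therefore requires $\beta=1\pm O(M^{-1/2})$.
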